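# Higher Order Estimation Of A Treatment Effect Under Unknown Low Regularity: The Exact Cost Of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct U-statistic estimators of the expected conditional covariance and the variance weighted treatment effect that use neither the Hölder exponents nor the Hölder radii of the nuisance functions. We assume bounded data, non-integer exponents, and a covariate density and conditional covariance matrix that are Hölder and nondegenerate. When the two regression exponents sum to more than half the dimension, the estimators are semiparametric efficient. When the sum is smaller, and the density meets an explicit smoothness condition, we find the exact asymptotic constant in their maximal risk for any given power loss. No estimator that keeps the root-N rate in the first case has a smaller constant in the second.

**Keywords:** Minimax; Adaptive estimation; Exact constants; U-statistics; Influence functions

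## 1. Introduction

We study the effect of a binary treatment $A$ on a response $Y$ when the confounders $X\in I=[0,1]^d$ act through functions whose smoothness is low and unknown. As in Li et al. (2011), the targets are

$$\tau=\psi/E[\operatorname{var}(A|X)],\qquad \psi=E[\operatorname{cov}(Y,A|X)].$$

Without unmeasured confounding, $\tau$ is the variance weighted average treatment effect. We treat $\psi$ first and return to $\tau$ in Section 5.

The data are $N$ independent copies of $O=(Y,A,X)\sim P$. Put $Z=(Y,A)^T$, and let $\mu(x)=(b(x),p(x))^T$ and $\Sigma(x)$ be its mean and covariance matrix given $X=x$. Let $f$ be the density of $X$. For non-integer $\beta>0$ define

$$[u]_\beta=\max_{|\alpha|=\lfloor\beta\rfloor}\ \sup_{x\ne y}\frac{|\partial^\alpha u(x)-\partial^\alpha u(y)|}{|x-y|^{\beta-\lfloor\beta\rfloor}}.$$

Fix a known $K>1$, and let $\mathcal S$ be the set of symmetric $2\times2$ matrices with eigenvalues in $[K^{-1},K]$. A *model* $\mathcal M$ consists of all laws satisfying

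- **(A1)** $|Y|\le K$, $K^{-1}\le f\le K$, and $\Sigma(x)\in\mathcal S$ for all $x$;
- **(A2)** $[b]_{\beta_b}\le L_b$ and $[p]_{\beta_p}\le L_p$;
- **(A3)** $[f]_{\beta_f}\le L_f$, and $[\Sigma_{il}]_{\beta_\Sigma}\le L_\Sigma$ for all $i,l$.

The radii are positive, the exponents are positive non-integers, and $\beta_\Sigma<\min(\beta_b,\beta_p,1)$ may be arbitrarily small. The analyst knows none of them. Write

$$(\beta_1,\beta_2)=(\beta_b,\beta_p),\quad \beta_+=\beta_b\vee\beta_p,\quad\beta_-=\beta_b\wedge\beta_p,\quad s=\beta_b+\beta_p,\quad r=\frac{2s}{d+2s}\wedge\frac12 .$$

A model is *regular* if $s>d/2$ and *irregular* if $s<d/2$.

Robins et al. (2009) showed that no estimator of $\psi$ converges faster than $N^{-r}$. For known exponents, Li et al. (2011, Theorem 6 and Lemmas 5, 7, 8) attain this rate in regular models, and in irregular models under their condition (11) on $\beta_f$. Robins et al. (2008, 2017) need a weaker condition on $\beta_f$, and Liu et al. (2017) need none in the regular case. Rough densities can slow estimation in related irregular problems (Aronow and Lopatto (2026), Hou and Li (2026)).

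Li et al. leave open both adaptation to unknown smoothness and the constants in the irregular case. The closest result we know is that of Liu et al. (2021). For a sufficiently smooth density they obtain the adaptive rate $(\sqrt{\log N}/N)^r$ and show that the logarithm is necessary, as Efromovich and Low (1996) had for quadratic functionals. Their bounds match up to unspecified constants. In Gaussian sequence models, exact constants for quadratic functionals were found by Donoho and Nussbaum (1990) among quadratic estimators, and by Klemelä (2006) for adaptive estimation.

We determine the exact adaptive constant for $\psi$ and $\tau$. Fix a loss exponent $q\ge1$. We construct one estimator that is efficient in every regular model. In every irregular model with

$$\beta_f>\beta_+\,\frac{d-2s}{d+2s},\tag{1}$$

its $L_q$ error is at most $(1+o(1))\rho_N(P)$, uniformly over the model, where

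$$\rho_N(P)=\Omega(P)\,(z_N/N)^r,\qquad z_N=\{q(1-2r)\log N\}^{1/2}.\tag{2}$$

No estimator that is root-$N$ consistent in $L_q$ over all regular models can lower $\Omega(P)$, even locally. For $\beta_b\ne\beta_p$,

$$\Omega(P)=\kappa\,(L_bL_p)^{\frac d{d+2s}}\Big(\int f^{\frac d{d+s}}(\det\Sigma)^{\frac s{d+s}}\Big)^{\frac{d+s}{d+2s}},\tag{3}$$

where $\kappa$ is the best constant in a deterministic inequality and depends only on $(\beta_b,\beta_p,d)$. Section 2 also gives the constant for $\beta_b=\beta_p$.

Condition (1) is weaker than the two density conditions for irregular models cited above. Condition (11) of Li et al. forces $\beta_f>s(d-2s)/(d+2s)$. The condition of Robins et al. is (1) with the smaller quantity $d\beta_f/(d+2\beta_f)$ on the left.

Several ingredients are borrowed. The U-statistic corrections and their hyperbolic truncation come from Robins et al. (2008, 2017). Independent undersmoothed preliminary fits come from Newey and Robins (2018). The selection rule builds on Lepski (1990), Lepski and Spokoiny (1997) and Tsybakov (1998). The lower bound combines random sign priors (Ingster and Suslina (2003), Robins et al. (2009)) with the constrained risk idea of Brown and Low (1996). Describing a minimax constant by an extremal problem follows Donoho (1994).

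Constants $c,C>0$ may depend on the model and on $q$. All bounds hold for large $N$, uniformly over the model and over the resolutions considered. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-a})$ for every $a$. For dyadic $\delta\le1$, the $\delta$-cells are the cubes $Q=x_Q+\delta I$ partitioning $I$. We write $\Pi_\delta$ for the $L_2(I)$ projection onto cellwise polynomials of degree at most $2d$, and also for its kernel. Put $\Pi_\delta^\perp=\mathrm{id}-\Pi_\delta$. These operators are uniformly bounded on $L_\infty$, and $\|\Pi_\delta^\perp u\|_\infty\le C\delta^\beta[u]_\beta$ for $\beta<d$.

## 2. The Cost of Adaptation in The Irregular Case

### 2.1. The Constant

Let $s<d/2$. Let $\mathcal U$ be the set of pairs $U=(u,v)^T$ on $I$ with $[u]_{\beta_b}\le L_b$ and $[v]_{\beta_p}\le L_p$. Let $\mathcal U_0$ consist of the infinitely differentiable pairs in $\mathcal U$ that vanish near $\partial I$ and satisfy

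$$|\partial^\alpha u(x)|\le\tfrac12L_b\operatorname{dist}(x,\partial I)^{\beta_b-\lfloor\beta_b\rfloor}\qquad(|\alpha|=\lfloor\beta_b\rfloor),\tag{4}$$

together with the analogous bound for $v$. By (4), rescaled members of $\mathcal U_0$ can be placed on adjacent cubes without exceeding the radii.

A random pair $U$ with finitely many values has the matrix kernel $G(x,y)=E[U(x)U(y)^T]$. Let $\mathcal G_0$ be the set of these kernels for $U\in\mathcal U_0$. Let $\mathcal G^\perp$ be the set of kernels of $\Pi_1^\perp U$ for $U\in\mathcal U$. With $\iota=1\{\beta_b=\beta_p\}$, define

$$t(G)=\int G_{12}(x,x)\,dx,\qquad \|G\|_{\Sigma,1}^2=\frac{\|G_{12}-\iota\,\Sigma_{12}\Sigma_{11}^{-1}G_{11}\|_2^2}{\det\Sigma}+\iota\,\frac{\|G_{11}\|_2^2}{2\Sigma_{11}^2},$$

where $\|\cdot\|_2$ is the norm of $L_2(I\times I)$. Define $\|G\|_{\Sigma,2}$ by exchanging the indices 1 and 2. Then set

$$\Lambda_j^\pm(\Sigma)=\sup_{G\in\mathcal G_0,\ \|G\|_{\Sigma,j}>0}\frac{\pm t(G)}{\|G\|_{\Sigma,j}^{\,r}},\qquad \Omega(P)=\max_{j\in\{1,2\},\,\pm}\Big(\int\{f^{1-r}\Lambda_j^\pm(\Sigma)\}^{\frac2{2-r}}\Big)^{1-\frac r2}.\tag{5}$$

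Let $\kappa$ be the best constant in $t(G)\le\kappa\|G_{12}\|_2^r$ over $\mathcal G_0$ when $L_b=L_p=1$. If $\beta_b\ne\beta_p$, all four functions $\Lambda_j^\pm$ equal $\kappa(L_bL_p)^{1-r}(\det\Sigma)^{r/2}$, and (5) reduces to (3).

We will use two vectors attached to $(\Sigma,j)$. For $j=1$ they are

$$a_1=\Sigma_{11}^{-1/2}(1,0)^T,\qquad a_2=(\Sigma_{11}/\det\Sigma)^{1/2}(-\Sigma_{12}/\Sigma_{11},\,1)^T.\tag{6}$$

For $j=2$, exchange the roles of the two coordinates. In both cases $a_i^T\Sigma a_l=1\{i=l\}$.

The lower bound uses $\mathcal G_0$, whereas the bias of our estimator involves $\mathcal G^\perp$. The following lemma, proved in the Appendix, shows that the two sets lead to the same constant.

**Lemma 1.** *(i) The functions $\Lambda_j^\pm$ are finite, positive and continuous on $\mathcal S$. (ii) For each $\eta>0$ there is $C_\eta$ such that, for all $G\in\mathcal G^\perp$, $\Sigma\in\mathcal S$ and $j=1,2$,*

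$$\pm t(G)\le(1+\eta)\Lambda_j^\pm(\Sigma)\|G\|_{\Sigma,j}^{\,r}+C_\eta\|G\|_{\Sigma,j}.$$

### 2.2. The Lower Bound

Call $P_0\in\mathcal M$ *interior* if the conditional moments of $Z$ up to order three are infinitely differentiable on $I$, and the bounds on $Y$, $b$, $p$ and $\Sigma$ hold with a positive margin.

**Theorem 2.** *Let $T_N$ be estimators, possibly randomized, such that $\sup_{P\in\mathcal M'}E_P|T_N-\psi|^q\le N^{-q/2+o(1)}$ for every regular model $\mathcal M'$. Let $P_0$ be interior to an irregular model $\mathcal M$. For $\epsilon>0$ put*

$$\mathcal N=\{P\in\mathcal M:\ f=f_0,\ |dP/dP_0-1|\le\epsilon\}.$$

*Then*

$$\liminf_{N\to\infty}\ \sup_{P\in\mathcal N}\frac{E_P|T_N-\psi|^q}{\rho_N(P)^q}\ge1.$$

The proof is in the Appendix. The index $j$ in (5) records which regression is smooth in the regular model that $T_N$ cannot rule out.

## 3. Third Order U-statistic Estimators

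### 3.1. The Estimator

Put

$$\lambda=e^{\sqrt{\log N}},\qquad m=\lceil\sqrt{\log\log N}\,\rceil,\qquad w=\sqrt{\log N}/m,\qquad\sigma_H=N^{-1}H^{-d/2}.$$

For all $c,C$ we have $m^C\ll2^{cm}$, $2^{Cm}\ll(\log N)^c$, $(\log N)^C\ll\lambda^c$ and $\lambda^C\ll e^{cw^2}=N^{o(1)}$.

Let $\ell$ be the largest dyadic number with $\ell^d\le\lambda^4/N$. A dyadic $H$ is *admissible* if $(N\lambda)^{-1/2}\le\sigma_H\le\lambda^{-10}$. In that case $H^d\le C\lambda^{-3}\ell^d$.

Reserve $\lceil N/\sqrt{\log N}\rceil$ observations for training, and call the rest the estimation sample. From the training sample take $2k_0+4$ disjoint blocks, where $k_0=\lceil\log^2N\rceil$, with independent Poisson sizes of mean $n_0=N/\log^3N$. From the estimation sample take a subsample whose size is independent Poisson with mean $n=N-2N/\sqrt{\log N}$. For a kernel $k$ of order $\nu$, let $\mathbb Vk$ be $n^{-\nu}$ times its sum over ordered $\nu$-tuples of distinct members of this subsample.

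If the observations do not suffice, or $N$ is too small for the construction, we report zero. In the proofs we extend both samples by further independent observations, which changes nothing w.o.p. Every moment of every statistic below is bounded by a power of $N$. Events that are excluded w.o.p. can therefore be ignored in risk calculations.

A single block yields the following fits on each $\ell$-cell.

- The fit $\hat f$ is the projection density estimator of degree $d$, normalized by $n_0$. It is replaced by 1 on the cell if it leaves $[(2K)^{-1},2K]$ there.
- The fit $\hat\mu=(\hat b,\hat p)^T$ is the least squares polynomial of degree $d$. It is replaced by 0 if the Gram matrix has an eigenvalue outside $[(2K)^{-1},2K]$. The Gram matrix is normalized by $n_0$ and computed in a Lebesgue orthonormal basis of the cell.

From $k_0$ independent copies $\hat f_i$ we estimate $1/f$ by

$$\hat g=\frac1{2K}\sum_{l=0}^{k_0}\prod_{i=1}^l\Big(1-\frac{\hat f_i}{2K}\Big).$$

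Use separate blocks to compute $\hat f,\hat\mu,\hat\mu',\hat g,\hat g'$, keeping one block for Section 4. Define

$$W=\hat g(X)\{Z-\hat\mu(X)\},\qquad W'=\hat g'(X)\{Z-\hat\mu'(X)\}.$$

Let $\varepsilon$ be the first coordinate of $W$ and $\Delta$ the second coordinate of $W'$. Subscripts on these variables refer to the arguments of a kernel.

For admissible $H=2^{-i_H}\ell$ and $0\le i\le i_H$, put

$$D_0=\Pi_\ell,\qquad D_i=\Pi_{2^{-i}\ell}-\Pi_{2^{1-i}\ell}\ \ (i\ge1),\qquad J_i(x_1,x_2,x)=D_i(x,x_1)\Pi_{2^iH}(x,x_2).$$

Let $\hat\psi^{(1)}$ be the mean of $\{Y-\hat b(X)\}\{A-\hat p'(X)\}$ over the estimation sample. The estimator at resolution $H$ is

$$\begin{aligned}\hat\psi_H=\hat\psi^{(1)}&-\mathbb V\big[\varepsilon_1\Pi_H(X_1,X_2)\hat f(X_2)\Delta_2\big]\\&-\sum_{i=0}^{i_H}\Big\{\mathbb V\Big[\varepsilon_1\Delta_2\int J_i(X_1,X_2,x)\hat f(x)\,dx\Big]-\mathbb V\big[\varepsilon_1\Delta_2J_i(X_1,X_2,X_3)\big]\Big\}.\end{aligned}\tag{7}$$

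It is linear in the responses.

### 3.2. Bias and Variance Properties of $\hat\psi_H$

By lowering any exponent above $d$ and enlarging its radius, we may assume that all exponents are below $d$. This can be done while preserving regularity and (1).

For use in Section 5, we prove the results of Sections 3 and 4 under a weaker form of the condition on $b$:

$$\|b-b^\circ\|_\infty\le\lambda N^{-r}\quad\text{for some }b^\circ\text{ with }[b^\circ]_{\beta_b}\le L_b.\tag{8}$$

Put $\mu^\circ=(b^\circ,p)^T$. Let $\bar f,\bar g,\bar\mu$ be the expectations of the fits, and let $e=(e_1,e_2)^T=\bar gf(\mu-\bar\mu)$. With $\mathcal T$ denoting the training data, write

$$\hat\psi_H-\psi=\Xi+BI_H+R_H,\qquad \Xi=\hat\psi^{(1)}-E(\hat\psi^{(1)}|\mathcal T),\qquad BI_H=E\hat\psi_H-\psi.$$

In an irregular model, the critical resolution is $h=(\log N/N^2)^{1/(d+2s)}$. It satisfies $h^s=\sqrt{\log N}\,\sigma_h\asymp\rho_N(P)$. The next two lemmas hold for all admissible $H$ and are proved in the Appendix.

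**Lemma 3.** *(i) We have $|BI_H|\le C\|e_1\|_\infty\|e_2\|_\infty\log N$ and $\|e\|_\infty\le N^{-c}$. In a regular model, $\|e_1\|_\infty\|e_2\|_\infty\le N^{-1/2-c}$.*

*(ii) In an irregular model satisfying (1), $\|\Pi_\delta^\perp(e_j-\mu_j^\circ)\|_\infty\le N^{-c}h^{\beta_j}$ for dyadic $\delta\le\ell$, and*

$$BI_H=\int f\,(\Pi_H^\perp b^\circ)(\Pi_H^\perp p)+O\big(N^{-c}(H\vee h)^s\big).$$

Let $IF=\{Y-b(X)\}\{A-p(X)\}-\psi$ be the efficient influence function.

**Lemma 4.** *We have $\|R_H\|_{L_q}\le C\sigma_H$, and $\Xi=N^{-1}\sum_{i=1}^NIF_i+o(N^{-1/2})$ in $L_q$. Moreover, w.o.p., $|R_H|\le\sqrt{m\log N}\,\sigma_H$ and $|\Xi|\le N^{-1/2}\log N$.*

Neither lemma uses the assumptions on $\Sigma$.

## 4. The Adaptive Estimator

### 4.1. The Estimator

The usual Lepski rule compares the $\hat\psi_H$ with one another. To reach the exact constant, we also test whether the residuals show any detectable covariance below resolution $H$.

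Let $B$ range over the $2^{-m}$-cells, and let $|B|$ denote volume. From the last training block compute the histogram value $\tilde f_B$ and the sample covariance matrix $\tilde\Sigma_B$ of $Z$ on $B$. Project them onto $[K^{-1},K]$ and $\mathcal S$, using the identity matrix for an empty cell. Hölder continuity and Bernstein's inequality give, w.o.p.,

$$\max_B\sup_{x\in B}\big\{|\tilde f_B-f(x)|+|\tilde\Sigma_B-\Sigma(x)|\big\}\le2^{-cm}.\tag{9}$$

Let $\varphi$ be a column vector of functions forming an orthonormal basis of the range of $\Pi_{2^{-m}}-\Pi_1$. On an $H$-cell $Q$ put $\varphi_Q(x)=\varphi((x-x_Q)/H)$, and put $\varphi_Q=0$ elsewhere. For $j\in\{1,2\}$, take $a_1,a_2$ from (6) at $(\tilde\Sigma_B,j)$ and form the matrices

$$M_{B,l}=\frac{\tilde f_B}{|B|^{1/2}H^d}\sum_{Q\subset B}\mathbb V\big[(a_1^TW_1)(a_l^TW_2')\,\varphi_Q(X_1)\varphi_Q(X_2)^T\big],\qquad l=1,2.$$

Let $S_{H,j}$ be the vector of all entries of $M_{B,1}/(\sqrt2\sigma_H)$ and $M_{B,2}/\sigma_H$, over all $B$. Its dimension is at most $2^{Cm}$. We write $|S_{H,j}|$ for its Euclidean norm.

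Let $\mathcal H$ be the set of admissible $H$ with $\sigma_H\le\lambda^{-11}$, and put $y_H=\{q\log(1\vee N\sigma_H^2)\}^{1/2}$. We say that $H\in\mathcal H$ *passes test $j$* if

$$|S_{H,j}|\le y_H+3w\qquad\text{and}\qquad|\hat\psi_H-\hat\psi_{H/2}|\le m\sqrt{\log N}\,\sigma_H.\tag{10}$$

Let $\hat H$ be the largest $H\in\mathcal H$ for which there is a $j$ such that every $H'\le H$ in $\mathcal H$ passes test $j$. If there is no such $H$, take $\hat H=\min\mathcal H$. Our estimator is

$$\hat\psi=\frac1m\sum_{i=0}^{m-1}\hat\psi_{2^{-i}\hat H}.\tag{11}$$

It depends only on the data and on $(d,q,K)$. In particular, computing it does not require solving the extremal problem (5). The averaging in (11) removes the effect of the term $C_\eta\|G\|_{\Sigma,j}$ in Lemma 1.

### 4.2. Properties of the Tests

Let $\bar S_{H,j}$ be the mean of $S_{H,j}$ given the last training block. Put $e^Q=(\Pi_{2^{-m}}-\Pi_1)[e(x_Q+H\,\cdot)]$, and let $F_B(x,y)$ be the average of $e^Q(x)e^Q(y)^T$ over the $H$-cells $Q\subset B$. Independence of the fits and Parseval's identity give

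$$\sigma_H^2|\bar S_{H,j}|^2=\sum_B|B|\tilde f_B^2\Big\{\tfrac12\|a_1^TF_Ba_1\|_2^2+\|a_1^TF_Ba_2\|_2^2\Big\}.\tag{12}$$

Since $a_1$ is a multiple of the $j$th unit vector,

$$\sigma_H|\bar S_{H,j}|\le C\|\Pi_H^\perp e_j\|_\infty\max_l\|\Pi_H^\perp e_l\|_\infty.\tag{13}$$

The following tail bound is proved in the Appendix.

**Lemma 5.** *For $H\in\mathcal H$, $j=1,2$ and $0\le y\le\sqrt{q\log N}$,*

$$P\big(|S_{H,j}-\bar S_{H,j}|>y+2w\big)\le\exp(-y^2/2-w^2/4).$$

The next lemma turns a bound on $\bar S_{H,j}$ into a sharp bound on the bias.

**Lemma 6.** *Consider an irregular model satisfying (1). Suppose that (9) holds, that $h\le H\le2m^3h$, and that $|\bar S_{H,j}|\le y_H+5w$ for some $j$. Then, for every fixed $\eta>0$,*

$$|BI_H|\le(1+\eta)\rho_N(P)+C_\eta h^s(h/H)^{d/2}+o(h^s).$$

**Proof.** The pair $U_Q=(H^{-\beta_b}b^\circ(x_Q+H\,\cdot),\,H^{-\beta_p}p(x_Q+H\,\cdot))^T$ belongs to $\mathcal U$. Let $G_B\in\mathcal G^\perp$ be the kernel of $\Pi_1^\perp U_Q$, with $Q$ uniform among the $H$-cells in $B$. By Lemma 3(ii) and (9),

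$$BI_H=H^s\Big\{\sum_B|B|\tilde f_B\,t(G_B)+O(2^{-cm})\Big\},\qquad F_{B,il}=H^{\beta_i+\beta_l}\{G_{B,il}+O(2^{-cm})\}.$$

Note that $H^s2^{-cm}=o(h^s)$. Also $y_H+5w=(1+o(1))z_N$, because $N\sigma_H^2=N^{1-2r+o(1)}$.

*Case 1: $\beta_j=\beta_+$.* Put $x^2=\sum_B|B|\tilde f_B^2\|G_B\|_{\tilde\Sigma_B,j}^2$. Since $H^{2\beta_+-s}=\iota+O(N^{-c})$, formula (12) gives

$$\sigma_H|\bar S_{H,j}|=H^s\{x+O(2^{-cm})\}.$$

As $z_N\sigma_HH^{-s}\ge m^{-C}$, it follows that $x\le(1+o(1))z_N\sigma_HH^{-s}$. Lemma 1(ii) and Hölder's inequality yield

$$\pm\sum_B|B|\tilde f_Bt(G_B)\le(1+\eta)\Big(\sum_B|B|\{\tilde f_B^{1-r}\Lambda_j^\pm(\tilde\Sigma_B)\}^{\frac2{2-r}}\Big)^{1-\frac r2}x^r+C_\eta x.$$

By (9) and Lemma 1(i), the coefficient of $(1+\eta)x^r$ is at most $\Omega(P)+o(1)$. The claim follows because $H^s(\sigma_HH^{-s})^r=N^{-r}$ and $z_N\sigma_H\asymp h^s(h/H)^{d/2}$.

*Case 2: $\beta_j<\beta_+$.* Now $z_N\sigma_H\le N^{-c}H^{2\beta_j}$, so the first term of (12) gives $\sum_B|B|\,\|G_{B,jj}\|_2\le2^{-cm}$. Apply inequality (16) of the Appendix with $\omega=1$ and $\delta\asymp2^{-cm/d}$. With a smaller $c$, this gives $\sum_B|B|\int G_{B,jj}(x,x)\,dx\le2^{-cm}$. By the Cauchy–Schwarz inequality, $t(G_B)^2\le C\int G_{B,jj}(x,x)\,dx$. Hence $BI_H=o(h^s)$. ∎

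### 4.3. Risk of the Adaptive Estimator

**Theorem 7.** *Fix $q\ge1$. The estimator (11) has the following properties.*

*(i) In every regular model $\mathcal M$,*

$$\sup_{P\in\mathcal M}E_P\Big|\hat\psi-\psi-\frac1N\sum_{i=1}^NIF_i\Big|^q=o(N^{-q/2}).$$

*(ii) In every irregular model $\mathcal M$ satisfying (1),*

$$\limsup_{N\to\infty}\ \sup_{P\in\mathcal M}\frac{E_P|\hat\psi-\psi|^q}{\rho_N(P)^q}\le1.$$

*If $\mathcal M$ contains an interior law, the limit exists and equals 1. By Theorem 2, this is the least value possible for estimators with $L_q$ error $N^{-1/2+o(1)}$ over all regular models.*

We first show that $\hat H$ is rarely too small. Define a resolution $H_0$ and an index $j_0$ as follows.

- In the regular case, let $H_0=\max\mathcal H$ and let $j_0$ minimize $\|e_j\|_\infty$.
- In the irregular case, let $H_0$ be the largest dyadic number below $2^{-m}h$, and choose $j_0$ with $\beta_{j_0}=\beta_+$. Since $\sigma_h=N^{-r+o(1)}$, all dyadic numbers between $2^{-3m}h$ and $2m^3h$ lie in $\mathcal H$.

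In both cases Lemma 3 and (13) give

$$|\bar S_{H,j_0}|\le w,\qquad|BI_H|\le w\sigma_H\qquad\text{for admissible }H\le H_0.\tag{14}$$

In the irregular case this uses $h^s/\sigma_H\le2^{-md/2}\sqrt{\log N}$. By Lemmas 4 and 5, an element $H\le H_0$ of $\mathcal H$ fails test $j_0$ with probability at most $2(N\sigma_H^2)^{-q/2}e^{-w^2/4}$.

Suppose $\hat H<H_0$, and let $H$ be the smallest element of $\mathcal H$ failing test $j_0$. All resolutions in (11) then lie in $[2^{-m}H,H_0]$. By (14) and Lemma 4, $|\hat\psi-\psi-\Xi|\le\lambda\sigma_H$ w.o.p. Summing over the $O(\log N)$ values of $H$ gives

$$E\big[|\hat\psi-\psi-\Xi|^q;\ \hat H<H_0\big]\le CN^{-q/2}\lambda^qe^{-w^2/4}\log N=o(N^{-q/2}).\tag{15}$$

#### 4.3.1. The regular case

**Proof of (i).** On $\{\hat H=H_0\}$, the difference $\hat\psi-\psi-\Xi$ is an average of terms $BI_H+R_H$ with $H\ge2^{-m}H_0$. By Lemmas 3(i) and 4, its $L_q$ norm is at most $N^{-1/2-c}+2^{Cm}(N\lambda)^{-1/2}=o(N^{-1/2})$. Combine this with (15) and the expansion of $\Xi$. ∎

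#### 4.3.2. The irregular case

**Proof of (ii).** By (15) and Lemma 4, we may restrict attention to $\{\hat H\ge H_0\}$. Let $H_1$ be the dyadic number in $[m^3h,2m^3h)$. For $H_1<H\le\hat H$, summing the second condition in (10) gives

$$|\hat\psi_H-\hat\psi_{H_1}|\le Cm\sqrt{\log N}\,\sigma_{H_1}\le Cm^{1-3d/2}h^s=o(h^s).$$

By Lemma 4,

$$\|\Xi\|_{L_q}+\sum_{2^{-m}H_0\le H\le H_1}\|R_H\|_{L_q}\le2^{Cm}\sigma_h=o(h^s).$$

Thus, up to a term that is $o(h^s)$ in $L_q$, the error $\hat\psi-\psi$ equals

$$\overline{BI}=\frac1m\sum_{i=0}^{m-1}BI_{(2^{-i}\hat H)\wedge H_1}.$$

Lemma 3(ii) always gives $|\overline{BI}|\le m^Ch^s$.

Apply Lemma 5 with $y=0$. Outside an event of probability $Cme^{-w^2/4}$, (9) holds and $|S_{H,j}-\bar S_{H,j}|\le2w$ for both $j$ and all dyadic $H\in[h,H_1]$. The exceptional event contributes $o(h^{sq})$ to the risk.

Outside it, Lemma 6 applies to every $H\in[h,H_1\wedge\hat H]$. At $H=H_1$ it gives $|BI_H|\le(1+\eta)\rho_N+o(h^s)$. Every other resolution occurs at most once in $\overline{BI}$. For $H<h$, Lemma 3(ii) gives $|BI_H|\le CH^s+o(h^s)$. Consequently,

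$$|\overline{BI}|\le(1+\eta)\rho_N+\frac{C_\eta h^s}m\Big\{\sum_{H\ge h}(h/H)^{d/2}+\sum_{H<h}(H/h)^s\Big\}+o(h^s).$$

Both dyadic sums are bounded, and $m\to\infty$. Since $\eta$ is arbitrary, the upper bound follows. By (i), Theorem 2 applies to $\hat\psi$, which gives the stated limit. ∎

## 5. Estimation of $\tau$

Let $V(P)=E[\operatorname{var}(A|X)]$, and let $P^\tau$ be the law of $(Y-\tau A,A,X)$. Following Li et al. (2011, Section 6), we place the smoothness assumption on this law:

$$\mathcal M^\tau=\{P:\ |\tau|\le K,\ P^\tau\in\mathcal M\}.$$

A law in $\mathcal M^\tau$ is interior if $|\tau|<K$ and $P^\tau$ is interior.

**Theorem 8.** *There is an estimator $\hat\tau$, depending only on the data and $(d,q,K)$, such that Theorems 2 and 7 hold for $\tau$ in the models $\mathcal M^\tau$. The normalization is $\rho_N(P^\tau)/V(P)$, and the influence function is $\{Y-\tau A-b(X)+\tau p(X)\}\{A-p(X)\}/V(P)$.*

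**Proof.** *A preliminary estimator.* Set aside $N'=\lceil N/\log N\rceil$ observations. In this step, the quantities of Sections 3 and 4 refer to that sample. Compute (7) with response $Y$ and with response $A$, obtaining $\hat\psi_H(Y)$ and $\hat\psi_H(A)$.

By Lemmas 3(i) and 4, w.o.p. $\hat\psi_H(A)=V+O(\lambda^{-1})$ for all $H\in\mathcal H$. Let $\hat V=\hat\psi_{\max\mathcal H}(A)\vee K^{-1}$. By linearity, $\tau_H=\hat\psi_H(Y)/\hat\psi_H(A)$ satisfies

$$\tau_H-\tau=\hat\psi_H(Y-\tau A)/\hat\psi_H(A).$$

Since $\psi(P^\tau)=0$, (14) and Lemma 4 show that, w.o.p.,

$$|\tau_H-\tau|\le t_H:=(N'^{-1/2}+\sigma_H)\log^2N\qquad\text{for all }H\le H_0.$$

Take the largest $H\in\mathcal H$ for which $[-K,K]\cap\bigcap_{H'\le H}[\tau_{H'}-t_{H'},\tau_{H'}+t_{H'}]$ is nonempty. Let $\tilde\tau$ be the midpoint of this set, or zero if it is undefined. W.o.p., $|\tilde\tau-\tau|\le2t_{H_0}\le N^{-r}\log^3N$.

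*The final estimator.* On the remaining observations compute (11) with response $Y-\tilde\tau A$ and with $3K$ in place of $K$. Put $\hat\tau=\tilde\tau+\hat\psi/\hat V$.

Condition on the first sample. W.o.p. the law of $(Y-\tilde\tau A,A,X)$ satisfies (8), (A1) with $3K$, and (A3) with a larger $L_\Sigma$. Its expected conditional covariance is $(\tau-\tilde\tau)V$. Its constant $\Omega$ and its influence function differ uniformly by $o(1)$ from those of $P^\tau$. In the identity

$$\hat\tau-\tau=\frac{\hat\psi-(\tau-\tilde\tau)V}{\hat V}+(\tau-\tilde\tau)\Big(\frac V{\hat V}-1\Big),$$

the last term is $o(N^{-r})$ w.o.p. Theorem 7 applied to the first term gives both upper bounds. The lower bound is proved at the end of Section A.2. ∎

## 6. Discussion

Under (1), the optimal adaptive error depends on the design and the noise only through $\Omega(P)$. It is attained without knowledge of the exponents, the radii, or which regression is the smoother one. Knowing $f$ would not lower it, because the proof of Theorem 2 keeps $f$ fixed.

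Several restrictions remain. The limits hold model by model, and we do not claim uniformity over the exponents. The boundary $s=d/2$ is not covered. Neither are integer regression exponents, for which the proof of Lemma 1 fails. We do not claim that (1) is necessary, and we have no closed form for $\kappa$ or $\Lambda_j^\pm$. The results concern point estimation and do not supply adaptive honest confidence intervals. Finally, the tuning sequences were chosen to simplify the proofs and are not recommendations for finite samples.

## Appendix: Proofs

### A.1. Proof of Lemma 1

*A trace bound.* Let $G\in\mathcal G_0\cup\mathcal G^\perp$. Let $0\le\omega\le1$ vanish outside a union of $\delta$-cells of total volume $\theta$. Then

$$\Big|\int\omega(x)G_{il}(x,x)\,dx\Big|\le C\big(\theta\delta^{\beta_i+\beta_l}+\theta^{1/2}\delta^{-d/2}\|G_{il}\|_2\big).\tag{16}$$

To see this, let $U$ generate $G$ and regard $\omega$ as a multiplication operator. The integral is $E\langle U_i,\omega U_l\rangle$. The operator $\Pi_\delta^\perp\omega\Pi_\delta^\perp$ contributes at most $C\theta\delta^{\beta_i+\beta_l}$. The difference $\omega-\Pi_\delta^\perp\omega\Pi_\delta^\perp$ has norm at most 1 and rank at most $C\theta\delta^{-d}$. Its Hilbert–Schmidt norm is therefore at most $C\theta^{1/2}\delta^{-d/2}$, which gives the second term.

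*Part (i).* The kernels are uniformly bounded, and $\|G_{12}\|_2\le C\|G\|_{\Sigma,j}$. Taking $\omega=1$ and $\delta\asymp\|G_{12}\|_2^{2/(d+2s)}$ in (16) proves finiteness. A small bump $u$ with $v=\pm u$ proves positivity.

The square $\|G\|_{\Sigma,1}^2$ is the integral of a positive definite quadratic form in $G_{12}$, or in $(G_{11},G_{12})$ when $\iota=1$. Its coefficients are continuous in $\Sigma$. Hence $\|G\|_{\Sigma',1}/\|G\|_{\Sigma,1}\to1$ uniformly in $G$ as $\Sigma'\to\Sigma$. The same holds for $j=2$, which proves continuity.

*Part (ii).* Put $\epsilon=\|G\|_{\Sigma,j}$. Since $t$ is bounded, and vanishes when $\epsilon=0$, it suffices to consider $\epsilon\downarrow0$. Take a dyadic $\delta\asymp\epsilon^{2/(d+2s)}$, so that $\delta^s\asymp\delta^{-d/2}\epsilon\asymp\epsilon^r$. We construct a filter that takes $\mathcal U$ almost into $\mathcal U_0$ and almost preserves $t$.

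Let $\phi_0$ be a smooth even probability density with small support. Define $\phi$ through its Fourier transform, $\hat\phi=1-(1-\hat\phi_0^2)^{d+1}$. Then $\phi$ is smooth and supported in the unit ball, and $0\le\hat\phi\le1$. Convolution with $\phi$ reproduces polynomials of degree $2d$. Write $\phi_a=a^{-d}\phi(\cdot/a)$ for $a>0$.

Fix a large integer $k$. Choose a smooth $\chi$ with $0\le\chi\le1$ that vanishes within distance $1/k$ of $\partial I$ and equals 1 beyond distance $2/k$. Extending functions by zero, define

$$\Phi=\frac1k\sum_{i=1}^k\phi_{2^i\delta},\qquad Tu=\chi\,(u-\Phi*u).$$

The operator $T$ is a contraction of $L_2(I)$. For small $\epsilon$ it annihilates polynomials of degree $2d$, so $T\Pi_1^\perp=T$.

*The filter nearly preserves the radii.* Suppose $[u]_\beta\le1$, where $\beta\in\{\beta_b,\beta_p\}$. Let $\gamma=\beta-\lfloor\beta\rfloor$ and $g=\partial^\alpha u$ with $|\alpha|=\lfloor\beta\rfloor$. On the cube of points at distance at least $1/(2k)$ from $\partial I$, for each scale $a=2^i\delta$,

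$$|g-\phi_a*g|\le Ca^\gamma,\qquad|\nabla(\phi_a*g)|\le Ca^{\gamma-1}.$$

Take two points of this cube at distance $\varrho$. The increment of $g-\phi_a*g$ is at most $Ca^\gamma$ if $a\le\varrho$, and at most $\varrho^\gamma+C\varrho a^{\gamma-1}$ if $a>\varrho$. Because $0<\gamma<1$, the terms carrying $C$ sum over dyadic $a$ to $O(\varrho^\gamma)$. The increment of $g-\Phi*g$ is therefore at most $(1+C/k)\varrho^\gamma$.

By Taylor's theorem, all derivatives of $u-\Phi*u$ up to order $\lfloor\beta\rfloor$ tend to zero uniformly on this cube as $\epsilon\to0$. Leibniz's rule now gives $[Tu]_\beta\le1+C/k+o(1)$. Condition (4) also holds for small $\epsilon$, since these derivatives are $o(1)$ and $Tu$ vanishes within $1/k$ of $\partial I$.

After enlarging $C$, mollification shows that $(1+C/k)^{-1}TU$ is a uniform limit of members of $\mathcal U_0$ whenever $U\in\mathcal U$. Let $G'$ be obtained by applying $T$ to both arguments of $G$. Then $\|G'\|_{\Sigma,j}\le\epsilon$, so

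$$\pm t(G')\le(1+C/k)^2\Lambda_j^\pm(\Sigma)\,\epsilon^r.$$

*The filter nearly preserves the trace.* The Hilbert–Schmidt norm of $T^*T-\chi^2$ is at most $3\|\Phi\|_{L_2}\le Ck^{-1}\delta^{-d/2}$. Apply (16) with $\omega=1-\chi^2$ and $\theta\le C/k$. Together these bounds give $|t(G)-t(G')|\le Ck^{-1/2}\epsilon^r$. Since $\Lambda_j^\pm$ is bounded away from zero on $\mathcal S$, a large enough $k$ proves (ii). ∎

### A.2. Proof of Theorem 2

Choose $j$ and a sign attaining the maximum in (5) at $P_0$. We may take $\beta_j=\beta_+$. We treat $j=1$; for $j=2$, exchange the coordinates. Fix a small $\eta>0$.

*The priors.* Partition $I$ into finitely many equal cubes $B$, not depending on $N$. Let $f_B$, $\Sigma_B$ and $\Lambda_B$ be the values of $f_0$, $\Sigma_0$ and $\Lambda_1^\pm(\Sigma_0)$ at the centre of $B$. Put

$$\pi_B=(f_B^{1-r}\Lambda_B)^{2/(2-r)},\qquad J=\sum_B|B|\pi_B.$$

Take the partition so fine that $J^{1-r/2}\ge(1-\eta)\Omega(P_0)$, and that on each $B$ the quantities $f_0$ and $\Sigma_0^{-1}$ are within factors $1\pm\eta/4$ of $f_B$ and $\Sigma_B^{-1}$.

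For each $B$ choose a finitely supported law on $(1-\eta)\mathcal U_0$ whose kernel satisfies

$$\pm t(G_B)\ge(1-3\eta)\Lambda_B\|G_B\|_{\Sigma_B,1}^{\,r}>0.$$

Divide $B$ into cubes $Q$ of side $H_B\asymp h$, chosen so that

$$N^2f_B^2H_B^{d+2s}\|G_B\|_{\Sigma_B,1}^2=(1+o(1))(1-\eta)^2z_N^2\,\pi_B/J.\tag{17}$$

Independently for each $Q$, draw $(u,v)$ from the chosen law and multiply the pair by an independent random sign. On $Q$ put

$$\delta^1(x)=\big(H_B^{\beta_b}u,\ H_B^{\beta_p}v\big)^T\Big(\frac{x-x_Q}{H_B}\Big),\qquad\delta^0=\Big(0,\ \delta_2^1-\frac{\Sigma_{B,12}}{\Sigma_{B,11}}\delta_1^1\Big)^T.$$

With $\xi=\Sigma_0(X)^{-1}\{Z-\mu_0(X)\}$, define $dP_\delta=\{1+\delta(X)^T\xi\}\,dP_0$. For large $N$ this is a probability law, with covariate density $f_0$ and regression $\mu_0+\delta$.

*Membership in the models.* There are finitely many smooth profiles. Hence both perturbations tend to zero in the $\beta_\Sigma$-Hölder norm. The third conditional moments of $P_0$ are smooth, so the conditional covariance matrix of $P_\delta$ tends to $\Sigma_0$ in that norm.

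By (4), $[\delta_1^1]_{\beta_b}\le(1-\eta)L_b$. At distances below $h^{1/2}$, the Hölder quotients of $b_0$ tend to zero. At larger distances, those of $\delta_1^1$ do. Thus

$$[b_0+\delta_1^1]_{\beta_b}\le\max\{[b_0]_{\beta_b},(1-\eta)L_b\}+o(1),$$

and likewise for $p$. It follows that $P_{\delta^1}\in\mathcal N$ and that $\rho_N(P_{\delta^1})/\rho_N(P_0)\to1$ uniformly.

Under $P_{\delta^0}$ we have $b=b_0$, and $[p]_{\beta_p}$ is bounded. These laws therefore lie in one regular model, with exponents $(\beta_b',\beta_p)$ for any non-integer $\beta_b'\in(d/2-\beta_p,\,d/2)$.

*Separation.* For a bounded vector function $\gamma_0$,

$$\psi(P_\delta)-\psi(P_0)=\int(\delta^T\gamma_0-\delta_1\delta_2)f_0.$$

Under either prior this is a sum of $O(h^{-d})$ independent terms of size $O(h^{d+\beta_-})$. By Hoeffding's inequality it is w.o.p. within $h^{d/2}=o(N^{-1/2})$ of its mean. For $\delta^0$ the mean is zero. For $\delta^1$, by (17), its absolute value is

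$$\Big|\sum_BH_B^s\,t(G_B)\int_Bf_0\Big|+o(h^s)\ge(1-C\eta)(z_N/N)^rJ^{1-r/2}\ge(1-C'\eta)\rho_N(P_0),\tag{18}$$

where $C$ and $C'$ are absolute constants.

*The likelihood ratio.* Consider a Poisson sample of mean size $N+N^{2/3}$. It contains at least $N$ observations w.o.p., and we apply $T_N$ to the first $N$. Let $\mathbb Q_0,\mathbb Q_1$ be the two mixture laws. Both are products over the cubes $Q$. Relative to the Poisson law under $P_0$, their densities on a cube containing $\nu$ observations are

$$\mathcal L_l=E_{\rm prior}\prod_{i=1}^\nu\{1+\delta^l(X_i)^T\xi_i\}\ge2^{-\nu},\qquad l=0,1.$$

The random sign removes all terms of odd degree, so $\mathcal L_1=\mathcal L_0$ for $\nu\le1$. Since $|\delta^1-\delta^0|\le Ch^{\beta_+}$ and $|\delta^l|\le Ch^{\beta_-}$, we also have $|\mathcal L_1-\mathcal L_0|\le C^\nu h^s$.

Put $\vartheta_Q=\mathcal L_1/\mathcal L_0-1$. Then

$$\sum_QE_{\mathbb Q_0}[\vartheta_Q^2;\nu\ge3]\le Ch^{-d}(Nh^d)^3h^{2s}=CNh^d\log N\to0.$$

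For $\nu=2$, we have $\mathcal L_0=1+o(1)$ and $\mathcal L_1-\mathcal L_0=\xi_1^TD(X_1,X_2)\xi_2$, where

$$D(x,y)=E_{\rm prior}[\delta^1(x)\delta^1(y)^T-\delta^0(x)\delta^0(y)^T].$$

Take $a_1,a_2$ from (6) at $\Sigma_B$, so that $\Sigma_B^{-1}=a_1a_1^T+a_2a_2^T$. Given $X_1,X_2$, the second moment of $\mathcal L_1-\mathcal L_0$ under $P_0$ is at most $(1+\eta/4)^2\sum_{i,l}(a_i^TDa_l)^2$. By construction $a_1^T\delta^0=0$ and $a_2^T\delta^0=a_2^T\delta^1$. The term $i=l=2$ therefore vanishes, and

$$\frac12\int_{Q\times Q}\sum_{i,l}(a_i^TDa_l)^2=H_B^{2d+2s}\big\{\|G_B\|_{\Sigma_B,1}^2+o(1)\big\}.$$

Summing over the cubes and using (17), we obtain

$$\sum_QE_{\mathbb Q_0}[\vartheta_Q^2;\nu=2]\le(1+o(1))(1+\eta/4)^4(1-\eta)^2z_N^2\le(e^{-\eta}+o(1))z_N^2.$$

For $x>-1$, both $(1+x)\log(1+x)-x$ and $(1+x)\log^2(1+x)$ are at most $x^2$. The first equals $x^2/2+O(|x|^3)$ near zero, and $\vartheta_Q=o(1)$ when $\nu=2$. Under $\mathbb Q_1$, the log likelihood ratio thus has mean at most $(e^{-\eta}+o(1))z_N^2/2$ and variance $O(z_N^2)$. By Chebyshev's inequality, every event $\mathcal E$ satisfies

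$$\mathbb Q_1(\mathcal E)\le e^{(1-\eta/2)z_N^2/2}\,\mathbb Q_0(\mathcal E)+o(1).$$

*Conclusion.* Let $\mathcal E=\{|T_N-\psi(P_0)|>\eta\rho_N(P_0)\}$. The hypothesis on $T_N$ and Markov's inequality give

$$\mathbb Q_0(\mathcal E)\le N^{-q(1/2-r)+o(1)}=e^{-(1+o(1))z_N^2/2}.$$

Hence $\mathbb Q_1(\mathcal E)\to0$. By (18), under the prior for $\delta^1$ the error of $T_N$ exceeds $\{1-(C'+2)\eta\}\rho_N(P_0)$ with probability tending to one. Letting $\eta\downarrow0$ proves the theorem. ∎

*The lower bound in Theorem 8.* Apply this construction to $P_0^\tau$, for which $\psi=0$, and then add $\tau_0A$ back to the response. The resulting laws have $\tau-\tau_0=\psi(P_\delta)/V(P_\delta)$, and $V(P_\delta)\to V(P_0)$. The separation and likelihood calculations carry over. It remains to check membership in the models, because the regression of $Y-\tau A$ now contains the extra term $(\tau_0-\tau)p$.

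For $\delta^1$, w.o.p. $|\tau-\tau_0|\le Ch^s$, while $[p]_{\beta_b}\le C(1+h^{\beta_p-\beta_b})$. The extra term therefore has seminorm $o(1)$, which the margins absorb. For $\delta^0$, w.o.p. $|\tau-\tau_0|\le Ch^{d/2}$, so the extra term has bounded seminorm of each order below $d/2$. In both cases the quantities bounded in (A1) and (A3) change by $o(1)$. The remaining prior mass is $O(N^{-a})$ for every $a$ and does not affect the argument. ∎

### A.3. Proof of Lemma 3

*The preliminary fits.* All fits are bounded. Their restrictions to different $\ell$-cells are independent, because the blocks are Poisson. Since $n_0\ell^d\asymp\lambda^4/\log^3N$, Bernstein's inequality shows that w.o.p. no fit is replaced.

When it is not replaced, the least squares fit reproduces polynomials of degree $d$. Its weights have bounded absolute sum, and their squares sum to at most $C/(n_0\ell^d)$. Consequently $\bar f$ and $\bar\mu$ are cellwise polynomials of degree $d$, with

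$$\|\bar f-f\|_\infty\le C\ell^{\beta_f},\qquad\|\bar b-b\|_\infty\le C(\ell^{\beta_b}+\lambda N^{-r}),\qquad\|\bar p-p\|_\infty\le C\ell^{\beta_p}.\tag{19}$$

Independence of the blocks gives $\bar g\bar f=1-\{1-\bar f/(2K)\}^{k_0+1}=1+O(N^{-a})$ for every $a$.

The factors defining $\hat g$ lie in $[0,1-(2K)^{-2}]$. Hence $\hat g$ is a Lipschitz function of $(\hat f_i)_i$ in the maximum norm, with a constant independent of $k_0$. Bernstein's and Hoeffding's inequalities now show that, w.o.p.,

$$\text{every fit is uniformly within }\zeta=\lambda^{-2}\log^3N\text{ of its target }f,\ \mu\text{ or }1/f.\tag{20}$$

*The bias.* We have $E\hat\psi^{(1)}-\psi=\int e_1e_2/(\bar g^2f)$. Taking expectations in (7) and using $\sum_iD_i=\Pi_H$ gives the exact formula

$$\begin{aligned}BI_H={}&\int(\Pi_H^\perp e_1)\,\Pi_H^\perp(\bar fe_2)+\int e_1e_2\Big\{\frac1{\bar g^2f}-2\bar f+f\Big\}\\&+\int(\bar f-f)\Big\{(\Pi_H^\perp e_1)e_2+\sum_{i=0}^{i_H}(D_ie_1)(\Pi_{2^iH}^\perp e_2)\Big\}.\end{aligned}\tag{21}$$

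Since $\ell=N^{-1/d+o(1)}$, (19) and (21) prove (i).

For (ii), condition (1) implies $\ell^{\beta_f+\beta_j}\le N^{-c}h^{\beta_j}$ for $j=1,2$. Also $\lambda N^{-r}\le N^{-c}h^{\beta_b}$. Because $\bar gf=1+O(\ell^{\beta_f})$,

$$e_j=\mu_j^\circ-\bar\mu_j+O(N^{-c}h^{\beta_j}).$$

As $\Pi_\delta^\perp\bar\mu_j=0$, this proves the first assertion of (ii). We now bound the three integrals in (21).

For the first, let $p_Q$ be the Taylor polynomial of $p$ on an $H$-cell $Q$. The product $\bar f(p_Q-\bar p)$ has degree at most $2d$ and is annihilated by $\Pi_H^\perp$. Since $\bar f=f(x_Q)+O(N^{-c})$ on $Q$,

$$\Pi_H^\perp(\bar fe_2)=f\,\Pi_H^\perp p+O\big(N^{-c}(H\vee h)^{\beta_p}\big).$$

The first integral thus has the form claimed for $BI_H$.

In the second, the braces equal $(\bar f-f)^2/f+O(N^{-a})$. The integral is $O(\ell^{s+2\beta_f})=O(N^{-c}h^s)$.

In the third, each of the $O(\log N)$ products in braces is at most $Cx^{\beta_b}y^{\beta_p}$, where $x=(2^{-i}\ell)\vee h$ and $y=(2^iH)\vee h$ for some $i$. Here $x,y\le\ell$ and $xy\le\ell(H\vee h)$. Each product is therefore at most $C\ell^{\beta_+}(H\vee h)^{\beta_-}$. Multiplying by $\ell^{\beta_f}\log N$ gives $O(N^{-c}(H\vee h)^s)$. ∎

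### A.4. Proofs of Lemmas 4 and 5

*Two bounds for Poisson U-statistics.* Let $k$ be a fixed kernel of order $\nu\in\{2,3\}$. Expanding the second moment according to the observations shared by two tuples gives

$$\operatorname{var}(\mathbb Vk)\le C\sum_{\emptyset\ne\mathcal I\subset\{1,\dots,\nu\}}n^{-|\mathcal I|}E\big[E(k\,|\,O_i,i\in\mathcal I)^2\big].\tag{22}$$

For $\nu=2$, the term of order $n^{-2}$ in the variance is exactly

$$n^{-2}E\big[k(O_1,O_2)^2+k(O_1,O_2)k(O_2,O_1)\big].\tag{23}$$

Suppose also that $k$ vanishes unless all its arguments lie in one $\delta$-cell, where $N^{-2/d}\le\delta\le\ell$. Put $\alpha=\|k\|_\infty(\lambda^4/n)^\nu$ and $v=\operatorname{var}(\mathbb Vk)$. Then, for $x>0$ and every $a$,

$$\begin{gathered}P\big(|\mathbb Vk-E\mathbb Vk|>\sqrt{2vx}+C\alpha(1+x)\big)\le2e^{-x}+O(N^{-a}),\\ \|\mathbb Vk-E\mathbb Vk\|_{L_q}\le C(\sqrt v+\alpha).\end{gathered}\tag{24}$$

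Indeed, $\mathbb Vk$ is a sum of independent cell contributions, and each cell count is Poisson with mean at most $K\lambda^4$. Discard the contribution of every cell with more than $2K\lambda^4$ points. The change is zero w.o.p., and each of its $L_{q'}$ norms is $O(\alpha N^{-a})$. The remaining contributions are bounded by $C\alpha$, so Bernstein's inequality gives (24).

**Proof of Lemma 4.** The quantity $E(\hat\psi_H|\mathcal T)-\psi$ is a sum of independent contributions from the $\ell$-cells. Each is bilinear in the two regression errors, so by (20) it is $O(\ell^d\zeta^2\log N)$ w.o.p. Truncating the contributions and applying Hoeffding's inequality gives, w.o.p.,

$$|E(\hat\psi_H|\mathcal T)-E\hat\psi_H|\le C\ell^{d/2}\zeta^2\log^2N\le\sigma_H/\lambda.\tag{25}$$

Now condition on training data satisfying (20). Integrating out an observation that carries $\varepsilon$ or $\Delta$ produces a factor $O(\zeta)$. The kernel $\Pi_\delta$ is bounded by $C\delta^{-d}$ and supported on pairs in one $\delta$-cell. The expectations in (22), for the three kinds of kernel in (7), are therefore bounded by constant multiples of the following.

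| Kernel | One argument | $\{1,2\}$ | $\{1,3\}$ or $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| with $\Pi_H$ | $\zeta^2$ | $H^{-d}$ | – | – |
| with $\int J_i\hat f$ | $\zeta^2$ | $(\ell H)^{-d/2}$ | – | – |
| with $J_i$ | $\zeta^2$ | $(\ell H)^{-d/2}$ | $\zeta^2H^{-d}$ | $(\ell H)^{-d}$ |

The entries $(\ell H)^{-d/2}$ arise because the two resolutions in $J_i$ have product $\ell H$. After integration over $x$, only the coarser one remains.

Recall that $n^{-1}\le C\lambda\sigma_H^2$, $H^d\le C\lambda^{-3}\ell^d$ and $n\ell^d\asymp\lambda^4$. The first U-statistic thus has variance at most $C\sigma_H^2$. Each of the other $O(\log N)$ has variance at most $C\sigma_H^2/\lambda$. For all of them, $\alpha\le C\lambda^8\sigma_H^2\le C\sigma_H/\lambda^2$. Applying (24) with $x=cm\log N$, and adding (25), proves both claims about $R_H$.

Finally, given $\mathcal T$, the variable $\Xi$ is a centred average of bounded independent terms. These differ from $IF_i$ by $O(\zeta)$, and there are $N(1-o(1))$ of them. Hoeffding's inequality gives both claims about $\Xi$. ∎

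**Proof of Lemma 5.** Condition on the last training block and assume (9). The argument for (25), applied to each coordinate, gives $|E(S_{H,j}|\mathcal T)-\bar S_{H,j}|\le2^{Cm}/\lambda$ w.o.p.

Now condition on $\mathcal T$ and assume (20). For a unit vector $\theta$, we have $\theta^TS_{H,j}=\mathbb Vk/\sigma_H$. For arguments in one $H$-cell of $B$, the kernel is

$$k=\frac{\tilde f_B}{|B|^{1/2}H^d}(a_1^TW_1)\Big\{\frac{g_{B,1}}{\sqrt2}\,a_1^TW_2'+g_{B,2}\,a_2^TW_2'\Big\},$$

and it vanishes otherwise. The functions $g_{B,l}$ on $I\times I$ are evaluated at the rescaled covariates. They satisfy $\sum_{B,l}\|g_{B,l}\|_2^2=1$ and $\|g_{B,l}\|_\infty\le2^{Cm}$.

Given $X\in B$, each of $WW^T$, $WW'^T$ and $W'W'^T$ has mean $\tilde\Sigma_B/\tilde f_B^2+O(2^{-cm})$. Since $a_i^T\tilde\Sigma_Ba_l=1\{i=l\}$, expression (23) equals

$$n^{-2}H^{-d}\Big[\sum_B\Big\{\tfrac12\|g_{B,1}\|_2^2+\|g_{B,2}\|_2^2+\tfrac12\iint g_{B,1}(x,y)g_{B,1}(y,x)\,dx\,dy\Big\}+O(2^{-cm})\Big].$$

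The sum over $B$ is at most 1. The rest of the variance is at most $2^{Cm}\zeta^2/n\le\sigma_H^2/\lambda$. Thus $\theta^TS_{H,j}$ has conditional variance at most $1+O(2^{-cm})$. For its kernel $k/\sigma_H$, we have $\alpha\le2^{Cm}\lambda^8\sigma_H\le\lambda^{-1}$.

Take an $m^{-2}$-net of the unit sphere. It has at most $\exp(2^{Cm})=e^{o(w^2)}$ elements. Apply (24) to each of them with $\sqrt{2x}=y+w$. Outside an event of probability at most $\exp(-y^2/2-w^2/4)$, which also absorbs the events excluded above,

$$|S_{H,j}-\bar S_{H,j}|\le\{1+O(m^{-2})\}(y+w)+o(1).$$

Since $y\le\sqrt q\,mw$, the right side is at most $y+2w$. ∎
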